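# Representatives Who Resemble Their Nearest Constituents: A Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely reps (representatives) can resemble the agents nearest to them, when they must also meet group quotas and be fairly located. Resemblance is measured by the representativeness index of Sternbach and Cohen. Fairness is measured by their neighborhood radius, in the version where every neighborhood contains all $m$ property values.

Suppose that agents are distinct points in a normed space of fixed dimension, and that every quota is at least half the proportional share. We show that, for every fixed $\eta>0$, some $(3+\eta)$-fair set of reps meets the quotas exactly and has average index $\Omega(m^{-1/\varphi})$, where $\varphi$ is the golden ratio. This is optimal up to a constant factor in Euclidean spaces of dimension at least 7, even for proportional quotas and any constant fairness ratio. For proportional quotas and equal-size communities fixed in advance, the optimal order is instead $m^{-1/2}$.

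## KEYWORDS

Facility Location; Fairness; Representativeness; Voronoi Cells

## 1 INTRODUCTION

A set of reps chosen from a population may be asked to do three things: be close to every agent, contain a prescribed number of members of each group, and resemble the communities that it serves. Sternbach and Cohen [11] formalize these goals and pursue them in two steps. They first find fair and equitable reps, and assign each agent to the nearest one. They then hold the resulting communities fixed and choose new reps of optimal representativeness. However, new reps have new nearest agents.

*Example 1.1.* Consider a town with $N$ red citizens within distance $1/2$ of $(-1,10)$, and $N$ blue citizens within distance $1/2$ of $(1,-10)$. One more red citizen lives at $(-1,-10)$, and one more blue citizen at $(1,10)$. The current reps are a blue citizen at $(-1,0)$ and a red citizen at $(1,0)$.

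Each rep is the only person of their color in their half of the town. Replacing the reps by the two lone citizens is optimal for these halves, since each half then has a rep of its majority color. But the blue crowd is now nearest to the red rep, and the red crowd to the blue rep. Once again, no other citizen has the color of their nearest rep. ◻

We ask how much representativeness can be guaranteed for the communities that the chosen reps themselves induce. For roughly proportional quotas in fixed dimension, the average index has a lower bound depending only on the number $m$ of property values. From Euclidean dimension 7 on, the best such bound has order $m^{-0.618\ldots}$.

The exponent comes from a cascade. A rep has a low index when another group dominates its community. A random rep will sometimes be drawn from that group, and can then have a low index only if a still larger group dominates in turn. The sizes and frequencies of these groups obey a Fibonacci-type recurrence.

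Fair facility location was introduced by Jung, Kannan and Lutz [7], whose greedy choice of disjoint neighborhoods we adapt. Quotas on centers were studied in [8], and combined with neighborhood radii in [1, 11]. The algorithms of [11] optimize the index for given communities, but no lower bound on its value is stated there.

Other work controls the composition of clusters. Doubly constrained fair clustering [2, 5] restricts both the centers and the clusters, and minimum representation clustering [9] asks each group to reach a threshold in enough clusters. These models may assign an agent to a center that is not nearest, and they do not compare a center with its own cluster. Drawing reps at random from greedily chosen balls appears in work on sortition [3]. We also use Stone's cone argument [12], the matching sampler of Jerrum and Sinclair [6], and a point-line grid in the style of Elekes [4].

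## 2 CONTRIBUTIONS

Let $P$ be a set of $n$ distinct points, called agents, in a metric space. Each agent has one of $m\ge2$ values, and $P_c$ is the set of agents with value $c$. An *equity constraint* specifies integers $1\le\mathcal E(c)\le|P_c|$. Let $k=\sum_c\mathcal E(c)$ and $T=n/k$. The constraint is *proportional* if $\mathcal E(c)=|P_c|/T$ for all $c$. It is *balanced* if $\mathcal E(c)\ge|P_c|/(2T)$ for all $c$. A set $S\subseteq P$ is *equitable* if $|S\cap P_c|=\mathcal E(c)$ for all $c$.

Let $R(x)$ be the radius of the smallest closed ball centered at $x$ that contains at least $T$ agents and all $m$ values. This is the $m$-feasible neighborhood radius of [11]. We call $S$ *$\alpha$-fair* if $\operatorname{dist}(x,S)\le\alpha R(x)$ for all $x\in P$. For this radius, [11] obtains ratio 3, and ratio 4 after its second step.

Assign every agent to a nearest member of $S$. The agents assigned to $s$ form its *community*. Let $a(s)$ be the number of them that share the value of $s$, and let $h(s)$ be the largest number of them that share any one value. The *representativeness index* and its average are

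$$RI(s)=\frac{a(s)}{h(s)},\qquad \overline{RI}(S)=\frac1k\sum_{s\in S}RI(s).$$

All our bounds hold however ties are broken. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.1.**

1. *For every $d\ge1$ and $0<\eta\le1$ there is $c_{d,\eta}>0$ with the following property. If $P\subset\mathbb R^d$, under any norm, and $\mathcal E$ is balanced, then some equitable $(3+\eta)$-fair set has $\overline{RI}(S)\ge c_{d,\eta}\,m^{-1/\varphi}$. Moreover, a randomized polynomial algorithm always returns an equitable $(3+\eta)$-fair set, and attains this bound in expectation.*
2. *For every $\alpha\ge1$ and every sufficiently large $m$, there is an instance in Euclidean $\mathbb R^7$, with a proportional constraint and $k=m$, in which every equitable $\alpha$-fair set has $\overline{RI}(S)\le84\,m^{-1/\varphi}$.*

The next proposition gives the benchmark for fixed communities, and explains the assumptions of Item 1.

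**Proposition 2.2.**

1. *Let $\mathcal E$ be proportional, and let $P$ be divided in advance into $k$ communities of equal size. Some equitable choice of one rep per community has average index at least $2/(1+\sqrt m)$ with respect to these communities. This is tight when $m$ is a square.*
2. *In general metric spaces, the best value of $\overline{RI}$ over equitable sets can be arbitrarily small, even for $m=k=2$ and proportional $\mathcal E$.*
3. *For every $\alpha\ge1$ and $k\ge4$, there is a proportional instance on the line with $m=2$ in which every equitable $\alpha$-fair set has a rep of index $1/(k-1)$. Under an unbalanced constraint on the same agents, every such set has average index $2/k$.*

*Proof.* For Item 1 we use an averaging argument that is standard for doubly stochastic matrices (cf. [10]). Let $p_{ic}$ be the share of value $c$ in community $i$. The rows sum to 1, and column $c$ sums to $\mathcal E(c)$. By integrality of the transportation polytope, some random equitable choice gives community $i$ a rep of value $c$ with probability $p_{ic}$. If $p=\max_c p_{ic}$, the expected index of this rep is

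$$\frac1p\sum_c p_{ic}^2\ \ge\ p+\frac{(1-p)^2}{(m-1)p}=\frac{mp+1/p-2}{m-1}\ \ge\ \frac2{1+\sqrt m}.$$

For $m=t^2$, take $k=t^2+t$ identical communities, each with $t+1$ agents of one value and one agent of every other value. Every equitable choice has average index $2/(t+1)$.

For Item 2, take $N\ge2$ red and $N$ blue agents, with distance 1 between colors and 2 within a color. Both reps have index $1/(N-1)$.

For Item 3, take $k$ widely separated clusters, each with one blue and $k-1$ red agents. Fairness forces one rep per cluster, so every blue rep has index $1/(k-1)$. Take $\mathcal E(\text{blue})=1$ for the first claim and $\mathcal E(\text{blue})=k-1$ for the second. ◻

Sections 2.1 and 2.2 prove Item 1 of Theorem 2.1, and Section 2.3 proves Item 2.

### 2.1 Choosing the Reps

**Homes.** Scan the agents in nondecreasing order of $R$. Select $x$ unless some previously selected $p$ satisfies

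$$\|x-p\|+R(p)\le(3+\eta)R(x).$$

Let $p_1,\dots,p_\ell$ be the selected agents, in order, and write $R_i=R(p_i)>0$. The *home* $Q_i$ consists of the agents within distance $R_i$ of $p_i$. For $i<j$,

$$\|p_i-p_j\|>(3+\eta)R_j-R_i>2R_j. \tag{1}$$

Hence the homes are disjoint. Each has at least $T$ agents, so $\ell\le k$.

**Lemma 2.3.** *If $S$ meets every home, then $S$ is $(3+\eta)$-fair, and each community meets at most $(13/\eta)^d$ homes.*

*Proof.* Fairness follows from the selection rule. If the community of $z$ contains some $x\in Q_j$, then $\|x-z\|\le2R_j$, and so $\|p_j-z\|\le3R_j$.

Let $Q_i$ be the first home that this community meets. For any later such home $Q_j$, inequality (1) gives $(3+\eta)R_j-R_i<3R_i+3R_j$, that is, $R_j<4R_i/\eta$. The centers of all these homes therefore lie within $12R_i/\eta$ of $z$. They are more than $2R_i$ apart. By comparing volumes, there are at most $(1+12/\eta)^d$ of them. ◻

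**Zones and seats.** Create $k$ *seats*. Each home $Q_i$ with at most $2T$ agents is a *zone*, and owns seat $i$. The remaining agents, if any, form one more zone $U$, which owns seats $\ell+1,\dots,k$. Write $I(K)$ for the set of seats owned by zone $K$.

At most $k-|U|/T$ homes are zones, and at most $|U|/(2T)$ homes lie in $U$. Thus $k-\ell\ge|U|/(2T)$, and every zone satisfies

$$|K|\le2T\,|I(K)|. \tag{2}$$

**Slots and tickets.** Create $\mathcal E(c)$ *slots* of each value $c$. For each seat $i$ and slot $t$, fix a *default* agent with the value of $t$. If $i\le\ell$, choose this agent in $Q_i$, which contains every value.

A *ticket* is a triple $e=(i,t,y)$, where $y\in K\cap P_c$ for some zone $K$ and value $c$, the seat $i$ is in $I(K)$, and the slot $t$ has value $c$. Its weight is

$$w(e)=\frac1{4T\,|I(K)|\,\mathcal E(c)}.$$

By (2), the tickets using any one seat have total weight at most $1/2$. Since $\mathcal E$ is balanced, the same holds for any one slot. A *matching* is a set of tickets with no repeated seat or slot.

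The algorithm is as follows.

1. Draw a matching $Y$ with probability proportional to $\prod_{e\in Y}w(e)$.
2. Draw a uniformly random bijection $\sigma$ from seats to slots that extends the seat-slot pairs of $Y$.
3. If seat $i$ has a ticket in $Y$, give it to the agent on that ticket. Otherwise give it to the default agent for $(i,\sigma(i))$.
4. Let $A$ be the set of seated agents, and return $S=\operatorname{pad}(A)$.

The last step is needed because an agent may hold several seats. The set $\operatorname{pad}(A)$ is obtained from $A$ by adding, for each $c$, the first $\mathcal E(c)-|A\cap P_c|$ agents of $P_c\setminus A$ in a fixed order. For sets $A\subseteq A'$ that exceed no quota,

$$\operatorname{pad}(A')\subseteq\operatorname{pad}(A)\cup A'. \tag{3}$$

Indeed, for each $c$, the agents added to $A$ that lie outside $A'$ form an initial segment of $P_c\setminus A'$, and there are enough of them to complete $A'$.

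The output is equitable and meets every home. By Lemma 2.3, it is $(3+\eta)$-fair, and each community meets at most $\Delta=(13/\eta)^d+1$ zones.

### 2.2 The Guarantee

We first show that many members of a large set would win a constant fraction of that set against a few competitors. The argument is a variant of Stone's [12]. Let $\beta=1/(24(5^d+1))$.

**Lemma 2.4.** *Let $X,Z\subset\mathbb R^d$ be finite, with $1\le|Z|\le12$ and $\beta|X|>1$. For at least half of the points $y\in X$, at least $\beta|X|$ points $x\in X$ satisfy $\|x-y\|<\operatorname{dist}(x,Z)$.*

*Proof.* A maximal $1/2$-separated subset of the unit sphere has at most $5^d$ points. It yields a partition of the sphere into at most $5^d$ classes, within which all distances are less than 1.

Group the points of $X\setminus Z$ by a nearest $z\in Z$ and by the class of their direction from $z$. Make each point of $X\cap Z$ a group of its own. There are at most $1/(2\beta)$ groups. Order each group by distance from its $z$. If $y\notin Z$, and $x$ comes at or after $y$ in its group, then

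$$\|x-y\|\le\|x-z\|-\|y-z\|+\|y-z\|\cdot\left\|\frac{x-z}{\|x-z\|}-\frac{y-z}{\|y-z\|}\right\|<\|x-z\|.$$

In each group, fewer than $\beta|X|$ points have fewer than $\beta|X|$ points at or after them. Discarding these points removes less than half of $X$, and removes all of $X\cap Z$. Every remaining point has the required property. ◻

Call a nonempty intersection of a community, a zone and a set $P_c$ a *part*. For the random output $S$ and $\lambda>0$, define:

- $g(\lambda)$, the expected fraction of reps with $a(s)\ge\lambda T$;
- $f(\lambda)$, the expected fraction of reps with $h(s)\ge\lambda T$;
- $W(\lambda)$, the expected fraction of agents lying in parts of size at least $\lambda T$.

**Lemma 2.5.** *For all $\lambda>0$, we have $g(\beta\lambda)\ge\beta W(\lambda)$.*

*Proof.* If $\beta\lambda T\le1$, then $g(\beta\lambda)=1$, because every rep belongs to its own community. So assume $\beta\lambda T>1$. Fix a zone $K$, a value $c$, a seat $i\in I(K)$ and a slot $t$ of value $c$. We compare an ordinary run with runs that contain a ticket $(i,t,y)$.

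Let $Y^-$ be obtained from $Y$ by deleting the at most two tickets that use $i$ or $t$. For every matching $M$ avoiding $i$ and $t$, the weight bounds give

$$\Pr[Y^-=M]\le(3/2)^2\Pr[Y=M].$$

Therefore, for each ticket $e=(i,t,y)$,

$$\Pr[Y=M\cup\{e\}]=w(e)\Pr[Y=M]\ge\tfrac49\,w(e)\Pr[Y^-=M]. \tag{4}$$

To *force* a seat-slot pair in a bijection, exchange slots between that seat and the seat holding that slot. Suppose the bijection is a uniform extension of a matching that avoids both the seat and the slot. Then forcing produces a uniform extension of the enlarged matching, since all outcomes have equally many preimages.

Given $Y$, draw a uniform extension $\sigma^-$ of $Y^-$. Obtain $\sigma$ from $\sigma^-$ by forcing the deleted pairs, and obtain $\sigma'$ from $\sigma^-$ by forcing $(i,t)$. Let $S$ be the output for $(Y,\sigma)$, which has the correct distribution. For $y\in K\cap P_c$, let $S_y$ be the output for $(Y^-\cup\{(i,t,y)\},\sigma')$.

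The two seatings agree outside a set of at most six seats, which includes $i$ and does not depend on $y$. Let $A_0$ be the set of agents in the other seats. By (3), $|S\setminus\operatorname{pad}(A_0)|\le6$. Both sets have size $k$, so also $|\operatorname{pad}(A_0)\setminus S|\le6$. Let $Z$ consist of $\operatorname{pad}(A_0)\setminus S$ and the new occupants of the at most five affected seats other than $i$. Then $Z$ does not depend on $y$, and by (3),

$$|Z|\le11,\qquad S_y\subseteq S\cup Z\cup\{y\}. \tag{5}$$

Now let $X\subseteq K\cap P_c$ be a part of size at least $\lambda T$, lying in the community of $z\in S$. Apply Lemma 2.4 to $X$ and $Z\cup\{z\}$, and call the resulting points $y$ *good*. Every $x\in X$ has $z$ as a nearest member of $S$. So by (5), a good $y$ is the unique nearest member of $S_y$ for at least $\beta\lambda T$ agents of its own value. Also, a good $y$ differs from $z$. Hence it is not in $S$, and it appears on no ticket of $Y^-$.

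Call a ticket *successful* if it belongs to $Y$, its agent $y$ appears on no other ticket of $Y$, and $a(y)\ge\beta\lambda T$. Let $W_{K,c}$ be the expected number of agents of $K\cap P_c$ lying in parts of size at least $\lambda T$. At least half of these agents are good. By (4), the expected number of successful tickets with seat $i$ and slot $t$ is at least

$$\frac49\cdot\frac1{4T\,|I(K)|\,\mathcal E(c)}\cdot\frac{W_{K,c}}2.$$

Summing over $i,t,K,c$ gives at least $nW(\lambda)/(18T)=kW(\lambda)/18$ successful tickets in expectation. Their agents are distinct reps, and $\beta\le1/18$. ◻

*Proof of Theorem 2.1, Item 1.* Let $\rho>0$ be the expectation of $\overline{RI}(S)$, and let $\varepsilon=\beta/(2\Delta)$. We use three inequalities.

There are at most $km\Delta$ parts, so $W(1/(2m\Delta))\ge1/2$. Lemma 2.5 gives

$$g(\varepsilon/m)\ge\varepsilon. \tag{6}$$

If $h(s)\ge\Lambda T$, then the community of $s$ contains a part of size at least $\Lambda T/\Delta$. Thus $W(\Lambda/\Delta)\ge\Lambda f(\Lambda)/\Delta$. Since $g$ is nonincreasing, Lemma 2.5 gives

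$$g(\varepsilon\Lambda)\ge2\varepsilon\Lambda f(\Lambda). \tag{7}$$

A rep with $a(s)\ge\lambda T$ and $h(s)<\Lambda T$ has index greater than $\lambda/\Lambda$. By Markov's inequality,

$$f(\Lambda)\ge g(\lambda)-\rho\Lambda/\lambda. \tag{8}$$

Put $\theta=2\rho/\varepsilon$, and call a pair $(\lambda,\mu)$ of positive numbers *valid* if $g(\lambda)\ge\theta\mu$. By (6), the pair $(\varepsilon/m,\varepsilon/\theta)$ is valid. Given a valid pair, take $\Lambda=\lambda\mu/\varepsilon$. Then (8) gives $f(\Lambda)\ge\theta\mu/2$, and (7) gives $g(\lambda\mu)\ge\theta\lambda\mu^2$. So validity is preserved by the map

$$(\lambda,\mu)\longmapsto(\lambda\mu,\ \lambda\mu^2).$$

On logarithms, this map acts by the matrix $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Its orthogonal eigenvectors are $(1,\varphi)$ and $(\varphi,-1)$, with eigenvalues $\varphi^2$ and $\varphi^{-2}$. If $\ln\lambda+\varphi\ln\mu>0$, iteration sends $\mu$ to infinity. This is impossible for a valid pair, since $g\le1$.

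Consequently $(\varepsilon/m)(\varepsilon/\theta)^\varphi\le1$, and

$$\rho\ \ge\ \tfrac12\,\varepsilon^{2+1/\varphi}\,m^{-1/\varphi}\ \ge\ \tfrac12\,\varepsilon^3m^{-1/\varphi}.$$

It remains to implement Step 1. Jerrum and Sinclair [6] show that, in a graph with edge weights at most 1, a matching can be sampled with probability proportional to the product of its weights, up to total variation error $\xi$, in time polynomial in the input size and $\log(1/\xi)$. Merge tickets with the same seat and slot into one edge, adding their weights. Sample a matching, and choose a ticket on each of its edges in proportion to weight. Sampling error affects neither fairness nor equity. Taking $\xi=\varepsilon^3/(4m)$ proves the claim with $c_{d,\eta}=\varepsilon^3/4$. ◻

### 2.3 Optimality of the Exponent

We realize the cascade by a hierarchy of regions. In each region, the agents who could attract many constituents of their own value are placed so that they also attract a larger group of another value. We begin with the branching numbers. Let $b$ be the power of two with $m/4<b\le m/2$.

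**Lemma 2.6.** *For sufficiently large $m$, there are powers of two $N_1,\dots,N_L\ge2$, with $2\le L\le N_1$, such that the numbers $r_j=b/(N_1\cdots N_j)$ satisfy*

$$r_L=N_1\le4b^{1/\varphi^2},\qquad r_j\,\frac{N_{j+1}}{N_j}\le2^{-j}N_1\quad(1\le j<L).$$

*Proof.* Define integers by $x_1=\lceil\varphi^{-2}\log_2b\rceil+1$, $y_0=\log_2b-x_1$, and

$$y_j=y_{j-1}-x_j,\qquad x_{j+1}=x_j-y_j-j.$$

The numbers $D_j=\varphi x_j-y_{j-1}$ satisfy $D_1\ge2$ and $D_{j+1}=\varphi^2D_j-\varphi j$. By induction, $D_j\ge j+1$. Hence $x_j\ge1$ whenever $y_{j-1}>0$, and there is a first $L$ with $y_L\le0$. For large $m$ we have $y_1>0$ and $2\le L\le y_0\le2^{x_1}$.

Set $N_j=2^{x_j}$ for $j<L$, and $N_L=2^{y_{L-1}}\le2^{x_L}$. Then $r_L=N_1$, and $r_j=N_12^{y_j}$ for $j<L$. The recurrence for $x_{j+1}$ gives the last inequality. ◻

**Values.** The instance has $b$ *gadgets*. A region of level 1 contains $N_1$ gadgets, and a region of level $j\ge2$ contains $N_j$ regions of level $j-1$. Thus there are $r_j$ regions of level $j$.

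Each region has a value of its own. This uses fewer than $b$ values, and the remaining values, more than $b$ in number, are *background* values. The *local* value of a gadget is that of its level-1 region. Put

$$q=64m^5,\qquad T=2bq,\qquad\gamma=r_1/2.$$

Every value will have exactly $T$ agents, so $\mathcal E\equiv1$ will be proportional.

**Gadgets.** A gadget has $q$ *sites*. Each site holds $\gamma+1$ agents of the local value, two agents of each background value, and one agent of every other value. Site agents without the local value are *ordinary*. There are at most $2m$ of them per site. The gadget also has at most $q$ *posts*. Together they hold $\gamma q$ agents of the local value, and each holds at least $\gamma$.

Write $\mathbb R^7=\mathbb R^5\times\mathbb R^2$, and call the last two coordinates *heights*. Call an ordinary agent *low* if its value belongs to a region of level at least 2 that contains its gadget.

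**Lemma 2.7.** *A gadget can be placed in $\mathbb R^7$ so that the following hold for some $\zeta>0$.*

1. *Low agents have both heights $0$, other ordinary agents have both heights $\zeta$, and agents of the local value have both heights greater than $\zeta$.*
2. *Choose reps in the gadget, at most one of each value, and assign the gadget's agents to nearest reps. For every ordinary rep there is $\nu\ge1$ such that it receives at most $2\nu$ agents of its own value, and at least $\gamma\nu$ agents of the local value.*

*Proof.* Index the sites by the grid $\{1,\dots,8m^2\}\times\{1,\dots,8m^3\}$. Fix distinct offsets $o\in\mathbb R^2$, one for each agent of a site, and use the same offsets at all sites. For small $\delta>0$, give the agent with offset $o$ at site $p$ the *label* $p+\delta o$. Place it at $\psi(p+\delta o)\in\mathbb R^5$, for now with zero heights, where

$$\psi(u_1,u_2)=F\,(u_1,\,u_2,\,u_1^2,\,u_1u_2,\,u_2^2)^{\mathsf T}$$

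and $F$ is an invertible matrix.

We choose $F$ and $\delta$ to ensure the following property.

$(*)$ *Given two distinct site agents $y,y'$ outside site $p$, all agents of site $p$ strictly prefer the same one.*

Let $x$ be an agent of site $p$, and consider $\|x-y\|^2-\|x-y'\|^2$. If $y,y'$ are at distinct sites $p',p''$, this equals

$$\langle\,2\psi(p)-\psi(p')-\psi(p''),\ \psi(p'')-\psi(p')\,\rangle+O(\delta).$$

If both are at site $p'$, with offsets $o,o'$, it equals

$$2\delta\,\langle\,\psi(p)-\psi(p'),\ D\psi(p')(o'-o)\,\rangle+O(\delta^2).$$

Each inner product has the form $\langle F\omega,F\omega'\rangle$ for fixed nonzero vectors $\omega,\omega'$. In the first case this uses the strict convexity of $u_1^2+u_2^2$. Each is therefore a nonzero polynomial in the entries of $F$. Choose $F$ so that none of these finitely many polynomials vanishes. For sufficiently small $\delta$, property $(*)$ holds, and every agent is closer to all agents of its own site than to those of other sites.

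Next we place the posts. Consider the $16m^4$ lines with slope in $\{1,\dots,m\}$ and integer intercept in $(-8m^3,8m^3]$. Every grid point lies on $m$ of them. Translate each line by $\delta o$, for each offset $o$ of an ordinary agent. This gives at most $q/2$ lines, and the label of every ordinary agent lies on $m$ of them with distinct slopes.

For each translated line $\tau$, the squared distance from a label $u$ to $\tau$ is an affine function of $\psi(u)$. So some linear functional on $\mathbb R^5$ is strictly larger at site agents with labels on $\tau$ than at all other site agents. A point $z_\tau$ sufficiently far in the direction of this functional is strictly closer to the former agents than to the latter.

Put a post of the *first type* at $(z_\tau,H,1)$, and a post of the *second type* at $(z_\tau,1,H)$. For large $H$, each post is closer to all site agents than to any post of the other type. Also, each site agent is closer to all site agents than to any post.

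Finally, set both heights of each site agent to $0$, $\zeta$ or $2\zeta$, as Item 1 requires. Spread the agents of each post over distinct nearby points. For sufficiently small perturbations, all the strict comparisons above persist.

To prove Item 2, let $s$ be an ordinary rep. A site containing a rep is assigned to reps in that site. By $(*)$, any other site is assigned entirely to a single rep. Let $\nu-1$ be the number of such sites assigned to $s$. Then $s$ receives at most $2\nu$ agents of its own value.

There are at most $m-1$ other reps at sites, and the label of each lies on at most one of the $m$ lines through the label of $s$. So one of these lines contains the label of no other rep. At most one rep is at a post, so some type of post has no rep. The post of that type for that line is assigned entirely to $s$. Thus $s$ receives at least $\gamma\nu$ agents of the local value. ◻

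**Regions.** Form a level-1 region by translating its gadgets far apart in the first five coordinates.

To form a region of level $j\ge2$, attach two *packs* to each of its $N_j$ subregions $B$. Each pack consists of $T/(4N_j)$ distinct agents with the value of the new region. The packs lie in tiny neighborhoods of $(0,H,H')$ and $(0,H',H)$, where $0\in\mathbb R^5$, the number $H'$ exceeds all heights in $B$, and $H$ is then taken sufficiently large. They belong to the new region, but not to $B$. Translate the subregions, each with its packs, far apart in the first five coordinates.

The set $P$ consists of $r_L$ regions of level $L$, placed far apart in the same way. Call an agent of a region *special* for that region if it has the region's value and is not ordinary. Choosing each scale sufficiently large relative to the previous ones ensures the following.

- **(P1)** The distance from a gadget to any other agent exceeds $\alpha$ times the gadget's diameter.
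- **(P2)** An agent in a pack attached to $B$ prefers its own pack to $B$, and prefers $B$ to all remaining agents. Within $B$, agents of the first pack strictly prefer a larger first height, and agents of the second pack strictly prefer a larger second height.
- **(P3)** The special agents of a region exceed all its other agents in both heights.

For (P2), note that the squared distance from a pack to $y\in B$ is $H^2-2H\cdot\mathrm{height}(y)+O(1)$, using the corresponding height. The squared distance between the two packs is $2H^2-O(H)$.

A background value has $2bq=T$ agents. A region value has one agent at every site, giving $T/2$ agents. Its further agents number $2\gamma qN_1=T/2$ at level 1, and $2N_j\cdot T/(4N_j)=T/2$ at level $j\ge2$. So $\mathcal E\equiv1$ is indeed proportional.

*Proof of Theorem 2.1, Item 2.* Let $S$ be equitable and $\alpha$-fair. Each gadget contains at least $T$ agents and all values, so $R(x)$ is at most its diameter for each of its agents $x$. By (P1), each gadget contains a rep, and its agents are assigned within the gadget.

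By (P2), a pack containing a rep is assigned to that rep. Any other pack attached to $B$ is assigned to reps of $B$ that maximize the corresponding height. Every rep is either ordinary or special for some region, and we bound the two cases separately.

*Ordinary reps.* We claim that an ordinary rep $s$ receives no pack agent of its own value. Such an agent would be attached to a region $B$ containing $s$, and $s$ would be low. But the level-1 region of $s$ contains at least $N_1$ reps, of which at most $L-1<N_1$ are low. So $s$ maximizes neither height among the reps of $B$, which proves the claim.

Lemma 2.7 now gives $RI(s)\le2/\gamma=4/r_1$. The ordinary reps therefore contribute at most $4m/r_1\le16N_1$ in total.

*Special reps.* Let $s$ be special for a region $B$ of level $j$. If $j=1$, its constituents of the same value all lie in its gadget, and number at most $q+T/(2N_1)$. If $j\ge2$, they all lie in its own pack. In both cases, $a(s)\le T/N_j$.

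Suppose $j<L$. Since $s$ is the only rep of its value, (P3) makes it the unique highest rep of $B$ in both heights. The two packs attached to $B$ share a value, so at least one of them contains no rep. That pack is assigned entirely to $s$. Hence

$$h(s)\ge\frac T{4N_{j+1}},\qquad RI(s)\le\frac{4N_{j+1}}{N_j}.$$

Each region has at most one special rep. Using $RI(s)\le1$ at level $L$, Lemma 2.6 gives

$$\sum_{s\in S}RI(s)\ \le\ 16N_1+\sum_{j<L}4r_j\frac{N_{j+1}}{N_j}+r_L\ \le\ 21N_1\ \le\ 84\,m^{1/\varphi^2}.$$

Divide by $k=m$, and use $1-1/\varphi^2=1/\varphi$. ◻

## 3 CONCLUSION

We bounded the representativeness that fair and equitable reps can achieve in the communities they induce. For balanced constraints, a fixed fairness ratio greater than 3, and a fixed Euclidean dimension of at least 7, the best average index that can be guaranteed over all $n$ and $k$ is $\Theta(m^{-1/\varphi})$.

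In dimensions 1 to 6 the optimal exponent remains open. It lies between $1/2$ and $1/\varphi$, since the tight instance of Proposition 2.2, Item 1, can be placed on the line as widely separated clusters. Our hard instance has $k=m$, and much larger committees may admit a better guarantee. It is also open whether our guarantee holds at ratio exactly 3, or, for proportional constraints, with the smaller neighborhood radius of [7].
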